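# Sharp and Data-Independent Convergence Rates for the cuRegOT Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

The cuRegOT solver of Qiu (2026) computes entropic-regularized optimal transport by combining sparse-plus-low-rank quasi-Newton steps with periodic candidate iterates. Its known linear rate depends on the worst curvature over a level set, and is exponentially close to one for small regularization. Under the same hypotheses, we replace that curvature by the curvature at the solution, losing only a polynomial factor. The global rate is then polynomial for almost all marginals. We also determine the worst-case local rate up to constants: it is $1-\Theta(\sigma)$, where $\sigma$ is a generalized eigenvalue of the exact and sparsified Hessians at the solution. For degenerate marginals, convergence can be exponentially slow even with Sinkhorn candidates. We remove this obstruction with a new candidate that costs $O(nm)$ operations on an $n\times m$ problem, $m\le n$. It contracts the squared marginal residual by $1-3/m^2$, whatever the cost, marginals, regularization and starting point. This improves the factor $1-\Omega(m^{-3})$ of Dadush and Ramachandran (2024).

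## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. Machine learning applications usually solve its entropic regularization (Cuturi, 2013). Given a cost matrix $M\in\mathbb R^{n\times m}$ with $n,m\ge2$, positive probability vectors $a,b$, and $\eta>0$, the problem is

$$\min_{P\ge0}\ \langle P,M\rangle+\eta\sum_{i,j}P_{ij}(\log P_{ij}-1)\quad\text{subject to}\quad P\mathbf 1=a,\ P^\top\mathbf 1=b .$$

Its dual is the smooth convex problem

$$\min_x\ f(x)=\eta\sum_{i,j}T_{ij}(x)-a^\top\alpha-b^\top\beta,\qquad T_{ij}(x)=e^{(\alpha_i+\beta_j-M_{ij})/\eta},$$

where $x=(\alpha,\beta_1,\dots,\beta_{m-1})$ and $\beta_m=0$. Write $x^*$ for the minimizer, $f^*=f(x^*)$ and $T^*=T(x^*)$.

The Sinkhorn algorithm minimizes $f$ alternately over $\alpha$ and $\beta$. The sparse-plus-low-rank (SPLR) method of Wang and Qiu (2025) instead uses a sparsified Hessian with a rank-two correction. Qiu (2026) adapted SPLR to GPUs by reusing sparsity patterns and offering a candidate iterate every $S$ iterations. The main theorems of that paper show that the resulting solver, cuRegOT, converges and satisfies

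$$f(x_k)-f^*\le r\,[f(x_{k-1})-f^*]$$

for some $r<1$ that depends on $(M,a,b,\eta,x_0)$. As Section 3.2 explains, this constant obeys $1-r\le\exp\{-5n[f(x_0)-f^*]/\eta\}$ on every instance.

This article strengthens the guarantee in three ways.

1. **A global rate for the unchanged algorithm.** Every four iterations reduce the gap by the factor $1-\mu_*/Q$. Here $\mu_*$ is the smallest eigenvalue of $\eta\nabla^2f(x^*)$, and $Q$ is explicit and polynomially bounded (Theorem 5.1). For almost all marginals, $\mu_*$ has a positive lower bound independent of $M$ and $\eta$ (Proposition 5.3).
2. **The sharp local rate.** Near the solution, the one-step factor is at most $1-c\sigma/32$, where $c$ depends only on the line search (Theorem 5.2). It can exceed $1-9\sigma$ for arbitrarily many steps, and $\sigma$ can be exponentially small (Theorem 5.4).
3. **A rate independent of the data.** With new candidates, which the original framework permits, the linear rate depends only on $\min\{n,m\}$ and $S$ (Theorem 5.5).

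## 2 Related Work

**Entropic-regularized OT.** The Sinkhorn algorithm has global sublinear bounds that are polynomial in $1/\eta$ (Dvurechensky et al., 2018; Wang, 2026). Its local rate is set by a spectral gap at the solution (Knight, 2008), and Chen and Xu (2026) study its acceleration. Sparse Newton methods were developed by Tang et al. (2024), Tang and Qiu (2024), and Pan et al. (2026). Their fast convergence relies on a small sparsification error. For SPLR with arbitrary patterns, we know of no rates beyond those of Wang and Qiu (2025) and Qiu (2026).

**Matrix scaling.** Linial et al. (2000) obtained a data-independent contraction by sorting the column residuals and rescaling one prefix of the columns. Dadush and Ramachandran (2024) improved the factor from $1-\Omega(m^{-5})$ to $1-\Omega(m^{-3})$, the best that we know for such a step. Our candidates build on their method. In total running time, box-constrained Newton methods (Cohen et al., 2017; Allen-Zhu et al., 2017) and network-flow methods (Karzanov and McCormick, 1997; Chen et al., 2022) can be asymptotically faster. We claim no record for that quantity. Our subject is the contraction achieved by an inexpensive dual update.

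**Quasi-Newton methods.** Jin et al. (2024) give explicit global rates for full-memory BFGS. For quasi-self-concordant objectives (Bach, 2010), which include $f$, Doikov (2023) analyzes gradient-regularized Newton steps. Neither analysis covers a secant pair produced by an arbitrary candidate. Our proofs use four earlier ideas:

- BFGS updates preserve relative eigenvalue bounds (Fletcher, 1970).
- A poor conjugate gradient step limits the size of the next direction (Gilbert and Nocedal, 1992).
- The entropic Hessian is dominated by its value at the solution plus a multiple of the gap (Podlipnova et al., 2026). Lemma A.1 is a two-sided form of this fact.
- Steepest descent zigzags between two eigenvectors (Akaike, 1959). Our lower bound extends this construction to SPLR.

## 3 Motivation and Preliminaries

### 3.1 The cuRegOT Iteration

Let $H(x)=\nabla^2f(x)$. Its entry in position $(\alpha_i,\beta_j)$ is $T_{ij}(x)/\eta$. A *pattern* is a set $\Omega\subseteq\{1,\dots,n\}\times\{1,\dots,m-1\}$. The pairs $(i,j)\notin\Omega$ with $j<m$ are called *dropped*. The matrix $H_\Omega(x)$ is obtained from $H(x)$ by zeroing both off-diagonal entries of each dropped pair. The diagonal is unchanged.

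Fix $\tau_{\max}>0$, an integer $S\ge2$, and constants $0<c_1<1/2$ and $c_1<c_2<1$. Write $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm.

> **Algorithm 1** (iteration $k\ge0$ of cuRegOT).
>
> 1. Choose a pattern $\Omega_k$. Set $\tau_k=\min\{\tau_{\max},\|g_k\|\}$ and $A_k=H_{\Omega_k}(x_k)+\tau_kI$.
> 2. Either take $B_k=A_k$ or, if $k\ge1$, apply the *correction*
> $$B_k=A_k-\frac{A_kss^\top A_k}{s^\top A_ks}+\frac{yy^\top}{y^\top s},\qquad s=x_k-x_{k-1},\quad y=g_k-g_{k-1}.$$
> 3. Set $d_k=-B_k^{-1}g_k$ and $x^q_{k+1}=x_k+\gamma_kd_k$, where $\gamma_k>0$ satisfies the Wolfe conditions
> $$f(x^q_{k+1})\le f(x_k)+c_1\gamma_kg_k^\top d_k,\qquad \nabla f(x^q_{k+1})^\top d_k\ge c_2g_k^\top d_k.$$
> 4. If $S$ divides $k+1$, obtain a candidate $x^s_{k+1}$, and accept it as $x_{k+1}$ when $f(x^s_{k+1})\le f(x^q_{k+1})$. In all other cases set $x_{k+1}=x^q_{k+1}$.

A *run* is any sequence generated in this way, held constant if it reaches $x^*$. Patterns, Wolfe steps and candidates are arbitrary, so reused patterns are covered.

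Qiu (2026) additionally requires $\Omega_k$ to contain the set $\Omega^*$ formed by the first row and column. That paper applies the correction exactly when $y^\top s>10^{-6}\|y\|^2$. Our upper bounds need neither rule.

Throughout, we write

$$N=n+m,\qquad c=c_1(1-c_2),\qquad \omega=\max_{i,j}M_{ij}-\min_{i,j}M_{ij},\qquad \Delta(x)=\frac{f(x)-f^*}{\eta},$$

and $\Delta_k=\Delta(x_k)$. The sequence $\Delta_k$ is nonincreasing.

### 3.2 Challenges in the Convergence Analysis

Let $\mu$ and $L$ be lower and upper bounds for the eigenvalues of $H$ on $\{\Delta\le\Delta_0\}$. The constant of Qiu (2026, Appendix B) is

$$1-r=\frac{2c\mu^3}{L(2+3L/\mu)^2(2L+\tau_{\max})^2}\le\Big(\frac\mu L\Big)^5 .$$

Choose a row with $a_i\le1/n$, and lower $\alpha_i^*$ by $\eta\Delta_0/a_i$. The resulting point lies in the level set, and the $i$-th diagonal entry of $H$ has been multiplied by $e^{-\Delta_0/a_i}$. Hence $\mu/L\le e^{-n\Delta_0}$, and

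$$1-r\le e^{-5n\Delta_0}.\tag{1}$$

For $M\ge0$ and $x_0=0$, the product $\eta\Delta_0$ tends to the unregularized transport cost as $\eta\to0$. Lowering the exponent five would therefore still leave an exponential bound.

A polynomial bound must avoid $\mu$ altogether. The difficulty is that one iteration involves three Hessians: the current one, the average over the previous step, and the average over the next step. They can differ by exponential factors. Moreover, a step to a candidate need not satisfy any line search condition.

## 4 Method: Prefix-Sweep Candidates

### 4.1 Overview

This section defines the candidates used in Theorem 5.5. The other results do not depend on it. Assume $m\le n$, exchanging the roles of rows and columns if necessary.

For $\beta\in\mathbb R^m$, let $\alpha(\beta)$ be the potential that makes the row sums equal to $a$. Let $P(\beta)$ be the resulting plan, and define the residual

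$$\delta(\beta)=P(\beta)^\top\mathbf 1-b .$$

We allow $\beta_m\ne0$ here, since shifting $(\alpha,\beta)$ to $(\alpha+\beta_m\mathbf 1,\beta-\beta_m\mathbf 1)$ changes neither the plan nor the objective.

Linial et al. (2000) and Dadush and Ramachandran (2024) sort $\delta$ and exploit its largest gap. We exploit all $m-1$ gaps in one sweep. The prefixes interact, so each is assigned a target mass and receives only what earlier stages have not already delivered.

### 4.2 The Prefix Sweep

> **Algorithm 2** (prefix sweep from $\beta$).
>
> 1. Compute $\delta=\delta(\beta)$ and order the columns so that $\delta_1\le\dots\le\delta_m$. For $l<m$, fix
> $$q_l=\delta_{l+1}-\delta_l,\qquad C_l=\sum_{j\le l}(b_j+\delta_j)+q_l/2 .$$
> 2. For $l=1,\dots,m-1$, use the current $\beta$ to compute
> $$p_i=a_i^{-1}\sum_{j\le l}P_{ij}(\beta),\qquad D_l=C_l-\sum_ia_ip_i.$$
> If $D_l>0$, find $u>0$ with
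> $$\sum_ia_i(1-p_i)\min\{1,p_iu\}=D_l,\tag{2}$$
> and add $\eta\log(1+u)$ to $\beta_1,\dots,\beta_l$.
> 3. Return the final vector $\beta^+$.

Choosing the scaling factor through a surrogate for the mass it moves follows Dadush and Ramachandran (2024).

### 4.3 Candidate Iterate Generation

Let $\hat\beta_0$ be the $\beta$-part of $x_0$. At $k=iS$, take whichever of $\hat\beta_{i-1}$ and the $\beta$-part of $x_{k-1}$ has the smaller $\|\delta\|$. Apply Algorithm 2 to it, and call the output $\hat\beta_i$. The *sweep candidate* $x_k^s$ is the result of one Sinkhorn iteration from $\hat\beta_i$. Throughout, a Sinkhorn iteration is a row update followed by a column update.

## 5 Theoretical Analysis

### 5.1 Computational Complexity

We count exact real operations, including exponentials and logarithms. A sweep candidate costs $O(nm)$, the same order as a Sinkhorn iteration.

To see this, form the initial plan $P$ once. For each row, maintain the rescaled prefix sum $U_i$ and the untouched suffix sum $V_i$, so that $p_i=U_i/(U_i+V_i)$. Stage $l$ transfers $P_{il}$ from $V_i$ to $U_i$. If $D_l>0$, it then solves (2) and multiplies $U_i$ by $1+u$.

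Equation (2) takes $O(n)$ operations by median search over the breakpoints $1/p_i$. Each test determines the branch of half the remaining terms, which can then be merged into one affine function. The increments of $\beta$ are accumulated at the end. The stages are sequential, but their row updates are parallel.

### 5.2 Convergence of the Algorithm

The rates involve two quantities evaluated at the solution:

$$\mu_*=\lambda_{\min}\big(\eta H(x^*)\big),\qquad \sigma(\Omega)=\min_{h\ne0}\frac{h^\top H(x^*)h}{h^\top H_\Omega(x^*)h}.$$

Both are positive, and testing with a coordinate vector shows that both are at most one. Let $\nu$ be the smallest entry of $a$ and $b$, and define

$$R=\frac{12\sqrt N}{\nu}\Big(1+\Delta_0+\frac\omega\eta+\log(nm)\Big),\qquad \vartheta=\min\{\eta,\eta^{-1},\eta\tau_{\max}\},\qquad Q=\frac{256R^{9/2}}{c\,\vartheta^2}.$$

**Theorem 5.1.** *Every run satisfies, for all $k\ge0$,*

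$$\Delta_{k+4}\le\Big(1-\frac{\max\{\mu_*,\Delta_k/R\}}{Q}\Big)\Delta_k .$$

*Consequently, for $k\ge4$,*

$$\Delta_k\le\min\Big\{\Delta_0\Big(1-\frac{\mu_*}Q\Big)^{\lfloor k/4\rfloor},\ \frac{QR}{\lfloor k/4\rfloor}\Big\}.$$

The theorem also covers plain SPLR, in which no candidate is accepted. By Lemma A.1, the total $\ell_1$ marginal error is at most $4\sqrt{\Delta_k}+2\Delta_k$, so the theorem also gives a rate for the gradient. Near the solution the factor $Q$ disappears.

**Theorem 5.2.** *In any run, if $k\ge1$ and $\Delta_{k-1}\le\frac{\mu_*}{50}\min\{1,\mu_*/\eta^2\}$, then*

$$\Delta_{k+1}\le\Big(1-\frac{c\,\sigma(\Omega_k)}{32}\Big)\Delta_k .$$

Both spectral quantities can be bounded through the marginals. Let

$$\rho=\min_{\mathcal I,\mathcal J}\Big|\sum_{i\in\mathcal I}a_i-\sum_{j\in\mathcal J}b_j\Big|,$$

where the index sets are neither both empty nor both full. A related gap appears in Wang (2026).

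**Proposition 5.3.** *Let $\varepsilon_\Omega$ be the largest row or column sum of the dropped entries of $T^*$. For all $M$, $\eta$ and $\Omega$,*

$$\mu_*\ge\frac\rho{N^2},\qquad \sigma(\Omega)\ge\frac{\mu_*}{\mu_*+\varepsilon_\Omega}\ge\frac{\mu_*}2 .$$

We have $\rho>0$ outside finitely many hyperplanes, and $\rho\ge1/(nm)$ for uniform marginals with coprime $n,m$. For $0\le M\le1$ and $x_0=0$, we also have $\Delta_0\le nm+1/\eta$.

In this setting, with $\eta\le1$, the unchanged solver reduces the gap by a factor $\varepsilon$ within $\mathrm{poly}(N,1/\rho,1/\eta)\log(1/\varepsilon)$ iterations. By (1), the earlier bound is exponential in $1/\eta$ whenever the transport cost is positive. The local factor is at most $1-c\rho/(64N^2)$, independently of $M$ and $\eta$.

### 5.3 Sharpness of the Rate

**Theorem 5.4.** *Let $c_1\le1/4$. Fix a horizon $k_0$, and prescribe the iterations $k\ge1$ at which the correction is applied.*

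*(a) Take any instance and any $\Omega\supseteq\Omega^*$ with $\sigma=\sigma(\Omega)<1/9$. There are runs with $\Omega_k\equiv\Omega$ that follow the prescription, start arbitrarily close to $x^*$, and satisfy*

$$\Delta_{k+1}>(1-9\sigma)\Delta_k>0\qquad(0\le k<k_0).$$

*(b) Let $n=m\ge4$, with uniform marginals and*

$$M_{ij}=\begin{cases}0,&i=j,\\ 1/2,&i\ne j\text{ and }i,j<n,\\ 1,&\text{otherwise.}\end{cases}$$

*Let the pattern keep $\Omega^*$ and the $n$ largest entries of the plan. Let $x^s_{k+1}$ be the result of $J\ge1$ Sinkhorn iterations from $x_k$. If $e^{1/(2\eta)}\ge60n^2J^3$, there are such runs that follow the prescription, start arbitrarily close to $x^*$, and satisfy*

$$\Delta_{k+1}>\big(1-36e^{-1/(2\eta)}\big)\Delta_k>0\qquad(0\le k<k_0).$$

For $\eta\ge2\cdot10^{-6}$ we have $\lambda_{\max}(H(x^*))<2/\eta\le10^6$. The test of Qiu (2026) then always passes near $x^*$, which is one of the prescriptions covered.

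Part (a) shows that Theorem 5.2 is optimal up to constants, instance by instance. Part (b) shows that $\mu_*$ cannot be removed from the linear rate in Theorem 5.1, even with Sinkhorn candidates. These are worst-case statements over Wolfe steps, and a particular line search may do better.

### 5.4 Convergence with Sweep Candidates

**Theorem 5.5.** *For all $M,a,b,\eta$ and $\beta$, Algorithm 2 is well defined, does not increase $f(\alpha(\beta),\beta)$, and satisfies*

$$\|\delta(\beta^+)\|^2\le\Big(1-\frac3{m^2}\Big)\|\delta(\beta)\|^2.\tag{3}$$

*In every run with sweep candidates, the plan $T(x^s_{iS})$ has total $\ell_1$ marginal error at most $\sqrt{2m}\,(1-3/m^2)^{i/2}$, and*

$$f(x_k)-f^*\le\omega\sqrt{2m}\,\Big(1-\frac3{m^2}\Big)^{\lfloor k/S\rfloor/2}\qquad(k\ge S).\tag{4}$$

For costs normalized to $[0,1]$, we have $\omega\le1$, so (4) is uniform in $(M,a,b,\eta,x_0)$. Theorems 5.1 and 5.2 continue to hold for these runs.

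Used alone, the sweep reaches marginal error $\varepsilon$ in $O(m^2\log(m/\varepsilon))$ iterations. The corresponding bound of Dadush and Ramachandran (2024) is $O(m^3\log(m/\varepsilon))$.

## 6 Conclusion

We showed that the convergence of cuRegOT is controlled by the curvature at the solution. This gives a polynomial global rate for almost all marginals, and a local rate that is sharp up to constants. Degenerate marginals can make the solver exponentially slow, and sweep candidates remove this possibility at $O(nm)$ cost per cycle.

The exponents in $Q$ are not optimized. Our analysis assumes exact arithmetic, and we have not measured the GPU performance of the sweep. We leave open whether an $O(nm)$ update can achieve the factor $1-\Omega(1/m)$ in (3).

## A Theoretical Analysis Details

### A.1 Auxiliary Lemmas

In Sections A.1–A.5 we divide $x$, $f$ and $M$ by $\eta$, so that $f-f^*=\Delta$. Plans, gradients, step sizes and the Wolfe conditions are unchanged. The matrices $H$, $A_k$ and $B_k$ are multiplied by $\eta$, and the shift $\tau_k$ becomes $\theta_k=\eta\tau_k$. The constants $\omega,R,\vartheta,Q$ keep their original values. Write $T^k=T(x_k)$ and $\lambda_k^2=-g_k^\top d_k$.

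For $h=(h^\alpha,h^\beta)\in\mathbb R^{N-1}$, set $h^\beta_m=0$ and $h_{ij}=h^\alpha_i+h^\beta_j$. Let $|h|_\infty=\max_{i,j}|h_{ij}|$. Since $h^\alpha_i=h_{im}$ and $h^\beta_j=h_{ij}-h_{im}$,

$$|h|_\infty\le\sqrt2\,\|h\|,\qquad\|h\|\le2\sqrt N\,|h|_\infty.\tag{5}$$

For a nonnegative matrix $W$, define

$$\|h\|_W^2=\sum_{i,j}W_{ij}h_{ij}^2,\qquad \|h\|_{W,\Omega}^2=\sum_{(i,j)\in\Omega}W_{ij}h_{ij}^2+\sum_{(i,j)\notin\Omega}W_{ij}\big[(h^\alpha_i)^2+(h^\beta_j)^2\big],$$

where the last sum includes $j=m$. For $W=T(x)$, these are the quadratic forms of $H(x)$ and $H_\Omega(x)$. The first is the special case of the second in which nothing is dropped. We always have $\|h\|_W^2\le2\|h\|^2_{W,\Omega}$. Write $\|h\|_*=\|h\|_{T^*}$.

The *segment plan* of $x',x$ is $W=\int_0^1T(x'+t(x-x'))\,dt$. The matrix $G$ of the form $\|\cdot\|_W^2$ satisfies $\nabla f(x)-\nabla f(x')=G(x-x')$. We call $W$ a *$D$-plan* if $\Delta(x),\Delta(x')\le D$. The case $x=x'$ is allowed.

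**Lemma A.1.** *Every $D$-plan $W$ satisfies $\sum W_{ij}\le(1+\sqrt D)^2$, and for all $\Omega$ and $h$,*

$$\big|\,\|h\|_{W,\Omega}-\|h\|_{T^*,\Omega}\big|\le\sqrt{2D}\,\|h\|.\tag{6}$$

*If $\Delta(x)\le D$, then $\sum|T_{ij}(x)-T^*_{ij}|\le2\sqrt D+D$ and $\|\nabla f(x)\|\le\sqrt2\,(2\sqrt D+D)$.*

*Proof.* Let $u=x-x^*$. Since $T^*$ has marginals $a,b$, and $e^t-1-t\ge(e^{t/2}-1)^2$,

$$\Delta(x)=\sum T^*_{ij}(e^{u_{ij}}-1-u_{ij})\ge\sum\Big(\sqrt{T_{ij}(x)}-\sqrt{T^*_{ij}}\Big)^2 .$$

The last expression is convex in the matrix $T(x)$, and the sublevel sets of $f$ are convex. Hence $\sum(\sqrt{W_{ij}}-\sqrt{T^*_{ij}})^2\le D$.

The triangle inequality now gives the mass bound. It also gives (6), because each coefficient of $W_{ij}$ in $\|h\|^2_{W,\Omega}$ lies in $[0,2\|h\|^2]$. The $\ell_1$ bound follows by factoring $T_{ij}-T^*_{ij}$ as a difference of squares and applying the Cauchy–Schwarz inequality. The gradient bound then follows from $\nabla f(x)^\top h=\sum(T_{ij}-T^*_{ij})h_{ij}$ and (5). ∎

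**Lemma A.2.** *Suppose $\Delta(x),\Delta(x')\le\Delta_0$, and let $W$ be their segment plan. Then $1+|x-x'|_\infty\le R$ and $\|x-x'\|\le R$. Also, $T(x)\le RW$ entrywise, and*

$$\|\nabla f(x)\|\ge\Delta(x)/R,\qquad\|\nabla f(x)\|^2\ge\mu_*\Delta(x)/R.\tag{7}$$

*Proof.* Put $\Gamma=1+\Delta_0+\omega/\eta+\log(nm)$ and $\ell_{ij}=\log T_{ij}(x)$. Since $e^t-pt\ge p|t|$ for $0\le p\le1$,

$$\sum a_ib_j|\ell_{ij}|\le\sum(e^{\ell_{ij}}-a_ib_j\ell_{ij})=f(x)+\sum a_ib_jM_{ij}.$$

Moreover, $f^*=1-\sum T^*_{ij}(\log T^*_{ij}+M_{ij})\le1+\log(nm)-\min M_{ij}$. So the right side is at most $\Gamma$, and $h=x-x'$ satisfies $\sum a_ib_j|h_{ij}|\le2\Gamma$.

Average the identity $h_{ij}=h_{ij'}+h_{i'j}-h_{i'j'}$ with weights $a_{i'}b_{j'}$. This gives

$$|h_{ij}|\le2\Gamma(a_i^{-1}+b_j^{-1}+1)\le6\Gamma/\nu.$$

Together with (5), this proves both distance bounds. Next,

$$W_{ij}=T_{ij}(x)\int_0^1e^{-th_{ij}}\,dt\ge\frac{T_{ij}(x)}{1+|h_{ij}|}\ge\frac{T_{ij}(x)}R,$$

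and the same holds with $x'$ in place of $x$.

Finally, take $x'=x^*$ and $g=\nabla f(x)$. Convexity gives $\Delta(x)\le g^\top h\le R\|g\|$. Also, $g^\top h=\|h\|_W^2\ge\mu_*\|h\|^2/R$. Therefore $\|g\|^2\ge(g^\top h)^2/\|h\|^2\ge\mu_*\Delta(x)/R$. ∎

**Lemma A.3.** *Let $A,G\succ0$, $s\ne0$ and $y=Gs$, and let $B$ be the correction of $A$ in Algorithm 1. For a vector $g$, put $d=-B^{-1}g$ and*

$$t=\frac{g^\top s}{y^\top s},\qquad z=A^{-1}(g-ty),\qquad\xi=\frac{y^\top z}{y^\top s}.$$

*Then $0\prec B\preceq A+G$, and*

$$-d=z+(t-\xi)s,\qquad -g^\top d=z^\top Az+t^2y^\top s.\tag{8}$$

*If $G\preceq KA$ with $K\ge1$, then $d^\top Gd\le-Kg^\top d$.*

*Proof.* Positivity and (8) follow from the inverse formula

$$B^{-1}=\Big(I-\frac{sy^\top}{y^\top s}\Big)A^{-1}\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.$$

The Cauchy–Schwarz inequality gives $yy^\top/y^\top s\preceq G$, so $B\preceq A+G$. The vector $z-\xi s$ is the $G$-orthogonal projection of $z$ onto the complement of $s$. Hence

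$$d^\top Gd\le z^\top Gz+t^2y^\top s\le K(z^\top Az+t^2y^\top s).\qquad∎$$

### A.2 Proof of Theorem 5.1

We have $R\ge48(1+\Delta_0)$, so the claimed factor is at least $1/2$. Since $S\ge2$, some $l\in\{k+2,k+3\}$ is not a multiple of $S$. For this index,

$$x_l=x_{l-1}+\gamma_{l-1}d_{l-1}.$$

If $\Delta_l\le\Delta_k/2$, we are done. Assume $\Delta_l>\Delta_k/2$. We show that the step from $x_l$ achieves the required decrease. Below, $k'$ denotes either $l-1$ or $l$.

**Step 1: curvature along the search directions.** By (7) and $\Delta_k\le R$,

$$\theta_{k'}\ge\frac{\vartheta\Delta_k}{2R}.\tag{9}$$

Put $K=32R/\vartheta$. For any $\Delta_k$-plan $W$, two applications of (6), followed by (9), give

$$\|h\|_W^2\le2\|h\|^2_{T^{k'}}+16\Delta_k\|h\|^2\le K\,h^\top A_{k'}h.\tag{10}$$

It follows that

$$\|d_{k'}\|_{T^{k'}}^2\le RK\lambda_{k'}^2.\tag{11}$$

Without the correction, this is immediate from (10). With the correction, let $W$ be the segment plan of $x_{k'-1},x_{k'}$. It is a $\Delta_k$-plan because $k'-1\ge k$. Lemma A.3 gives $\|d_{k'}\|_W^2\le K\lambda_{k'}^2$, and Lemma A.2 gives $T^{k'}\le RW$.

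**Step 2: lower bounds on $\lambda_{k'}$ and $\theta_{k'}$.** Put $\Lambda=4(1+\Delta_0)$. By Lemma A.1, all exact and sparsified Hessians on the level set have norm at most $\Lambda$, and so do all gradients. Lemma A.3 then gives $\lambda_{\max}(B_{k'})\le(2+\eta)\Lambda\le R/\vartheta$. Define $\psi>0$ by

$$\psi^2=\frac{\vartheta\Delta_k}{4R^2}\max\{\mu_*,\Delta_k/R\}.$$

From (7) and (9) we obtain

$$\lambda_{k'}^2\ge\vartheta\|g_{k'}\|^2/R\ge\psi^2,\qquad\theta_{k'}\ge\psi^2.\tag{12}$$

**Step 3: the length of $d_l$.** We claim that

$$|d_l|_\infty\le\frac{2R^{3/2}K}{1-c_2}\cdot\frac{\lambda_l}\psi.\tag{13}$$

Without the correction, $\theta_l\|d_l\|^2\le\lambda_l^2$, and (13) follows from (5) and (12).

With the correction, use the notation of Lemma A.3 at iteration $l$, where $s=\gamma_{l-1}d_{l-1}$. The second Wolfe condition at iteration $l-1$ gives

$$y^\top s\ge(1-c_2)\gamma_{l-1}\lambda_{l-1}^2,\qquad |t|=\Big|1-\frac{\gamma_{l-1}\lambda_{l-1}^2}{y^\top s}\Big|\le\frac1{1-c_2}.$$

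By (8), $z^\top A_lz\le\lambda_l^2$. Hence $|z|_\infty\le\sqrt2\lambda_l/\psi$ by (5) and (12), and $\|z\|^2_{T^{l-1}}\le K\lambda_l^2$ by (10).

For every real $u$, we have $|e^u-1|\le|u|+u(e^u-1)$, and both terms on the right are nonnegative. Therefore

$$|y^\top z|\le\sum T^{l-1}_{ij}|e^{s_{ij}}-1|\,|z_{ij}|\le\gamma_{l-1}\|d_{l-1}\|_{T^{l-1}}\|z\|_{T^{l-1}}+|z|_\infty\,y^\top s .$$

Dividing by $y^\top s$ and using (11) yields

$$|\xi|\le\frac{\sqrt RK\lambda_l}{(1-c_2)\lambda_{l-1}}+|z|_\infty .$$

Substitute these bounds in (8), and use $1+|s|_\infty\le R$ and $\lambda_{l-1},\lambda_l\ge\psi$. The result is

$$|d_l|_\infty\le\frac{R(\sqrt2+1+\sqrt RK)}{1-c_2}\cdot\frac{\lambda_l}\psi,$$

which implies (13).

**Step 4: the decrease.** If $\gamma_l|d_l|_\infty>1$, then (13) bounds $\gamma_l$ from below. Otherwise, use $u(e^u-1)\le2u^2$ for $|u|\le1$. The second Wolfe condition and (11) then give

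$$(1-c_2)\lambda_l^2\le[\nabla f(x^q_{l+1})-g_l]^\top d_l\le2\gamma_l\|d_l\|_{T^l}^2\le2\gamma_lRK\lambda_l^2 .$$

In both cases, $\gamma_l\lambda_l^2\ge(1-c_2)\psi^2/(2R^{3/2}K)$. The first Wolfe condition and the acceptance rule now give

$$\Delta_k-\Delta_{k+4}\ge c_1\gamma_l\lambda_l^2\ge\frac{c\,\psi^2}{2R^{3/2}K}=\frac{\Delta_k\max\{\mu_*,\Delta_k/R\}}Q .$$

This proves the recursion and the linear bound. When $\Delta_{k+4}>0$, the recursion also implies $1/\Delta_{k+4}\ge1/\Delta_k+1/(QR)$, which proves the sublinear bound. ∎

### A.3 Proof of Theorem 5.2

Put $D=\Delta_{k-1}$ and $\sigma=\sigma(\Omega_k)$. The hypothesis gives $\sqrt{2D}\|h\|\le\|h\|_*/5$. By Lemma A.1, every $D$-plan $W$ satisfies

$$\tfrac45\|h\|_*\le\|h\|_W\le\tfrac65\|h\|_*,\qquad\|h\|_{W,\Omega_k}\le\tfrac65\sigma^{-1/2}\|h\|_*,\tag{14}$$

and $\theta_k\le\eta\sqrt{18D}\le\mu_*$.

Let $W^-$ be the segment plan of $x_{k-1},x_k$, and let $W^+$ be that of $x_k,x^q_{k+1}$. Both are $D$-plans. By (14),

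$$\|h\|^2_{W^-}\le\tfrac94\|h\|^2_{T^k}\le\tfrac92h^\top A_kh.$$

Thus $\|d_k\|^2_{W^-}\le\frac92\lambda_k^2$, directly if $B_k=A_k$ and by Lemma A.3 otherwise. Another use of (14) gives $\|d_k\|^2_{W^+}\le\frac{81}8\lambda_k^2$. The second Wolfe condition reads $(1-c_2)\lambda_k^2\le\gamma_k\|d_k\|_{W^+}^2$, so

$$\gamma_k\ge\tfrac8{81}(1-c_2).$$

Next, Lemma A.3 and (14) give

$$h^\top B_kh\le\Big(\frac{36}{25\sigma}+1+\frac{36}{25}\Big)\|h\|_*^2\le\frac4\sigma\|h\|_*^2 .$$

On the segment from $x_k$ to $x^*$, we have $H\succeq\frac{16}{25}H(x^*)$. Therefore

$$\Delta_k\le\frac{25}{32}\,g_k^\top H(x^*)^{-1}g_k\le\frac{25}{8\sigma}\lambda_k^2 .$$

Combining these bounds,

$$\Delta_k-\Delta_{k+1}\ge c_1\gamma_k\lambda_k^2\ge\frac{64}{2025}\,c\sigma\Delta_k\ge\frac{c\sigma}{32}\Delta_k.\qquad∎$$

### A.4 Proof of Proposition 5.3

Give row $i$ the value $h_i^\alpha$ and column $j$ the value $-h_j^\beta$. Sort these $N$ values, and let $q_1,\dots,q_{N-1}$ be the consecutive gaps. One of the values is zero, so $\|h\|^2\le N(\sum q_l)^2\le N^2\sum q_l^2$.

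Let $\mathcal I,\mathcal J$ be the rows and columns that hold the first $l$ values. The mass of $T^*$ crossing gap $l$ is

$$T^*(\mathcal I\times\mathcal J^c)+T^*(\mathcal I^c\times\mathcal J)\ge\Big|\sum_{\mathcal I}a_i-\sum_{\mathcal J}b_j\Big|\ge\rho.$$

Also, $h_{ij}^2$ is at least the sum of $q_l^2$ over the gaps separating row $i$ from column $j$. Thus $\|h\|_*^2\ge\rho\sum q_l^2\ge\rho\|h\|^2/N^2$.

For the second claim,

$$\|h\|^2_{T^*,\Omega}-\|h\|_*^2=-2\sum_{\text{dropped}}T^*_{ij}h^\alpha_ih^\beta_j\le\varepsilon_\Omega\|h\|^2\le\frac{\varepsilon_\Omega}{\mu_*}\|h\|_*^2.$$

The final inequality of the proposition follows from $\mu_*,\varepsilon_\Omega\le1$. ∎

### A.5 Proof of Theorem 5.4

**Step 1: a quadratic model.** Consider $F(h)=\frac12\|h\|_*^2$, with $A_k$ replaced by $A=H_\Omega(x^*)$. Choose $v_1$ with $H(x^*)v_1=\sigma Av_1$. Let $v_2$ be a multiple of the coordinate vector of $\alpha_1$. Nothing in the first row is dropped, so $H(x^*)v_2=Av_2$.

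The two eigenvalues differ, so we may take $v_1,v_2$ to be $A$-orthonormal. Express points and steps in the basis $v_1,v_2$, and gradients in the basis $Av_1,Av_2$. The quasi-Newton iteration preserves these planes. In these coordinates, $A=I$ and $F(h)=\frac12(\sigma h_1^2+h_2^2)$.

Set $w_k=2/(1+\sigma^2)$ if the correction is prescribed at iteration $k$, and $w_k=1$ otherwise. In particular, $w_0=1$. We construct iterates such that

$$g_k=\zeta_k\big(1,(-1)^kw_k\big),\qquad\zeta_k>0,$$

and $-d_k$ is a positive multiple of $(1,(-1)^k)$. Start with $\zeta_0=1$. By symmetry it suffices to treat even $k$. Abbreviate $w=w_k$, $w'=w_{k+1}$ and $\zeta=\zeta_k$.

Without the correction, $-d_k=\zeta(1,1)$. With it, the previous step is parallel to $(1,-1)$, so

$$B_k(1,1)=(1,1)+\frac{\sigma-1}{\sigma+1}(\sigma,-1)=\frac{1+\sigma^2}{1+\sigma}(1,w).$$

The direction is as claimed in both cases. Choose $\gamma_k$ so that the step is

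$$s^+=-\zeta\,\frac{w+w'}{1+\sigma w'}\,(1,1).\qquad\text{Then}\qquad g_{k+1}=\zeta\,\frac{1-\sigma w}{1+\sigma w'}\,(1,-w'),$$

which continues the induction. Since $1\le w,w'<2$, the ratio of slopes satisfies

$$\chi=\frac{g_{k+1}^\top s^+}{g_k^\top s^+}=\frac{(1-\sigma w)(1-w')}{(1+\sigma w')(1+w)}\in\Big(-\frac1{1+w},\,0\Big].$$

The decrease of the quadratic $F$ is

$$E_k=\frac{1+\chi}2\,|g_k^\top s^+|=(1-\chi^2)\frac{(1+w)^2\zeta^2}{2(1+\sigma)}.$$

As $-1/2<\chi\le0$ and $c_1\le1/4$, both Wolfe conditions hold strictly. The current value $F_k$ exceeds $\zeta^2/(2\sigma)$. Using $\sigma<1/9$, we obtain

$$\Big(\frac{w^2}2+\frac45\Big)\zeta^2<\frac{w^2+2w}{2(1+\sigma)}\zeta^2\le E_k<\frac92\zeta^2<9\sigma F_k.\tag{15}$$

**Step 2: proof of (a).** As $\varepsilon\to0$, the function $\varepsilon^{-2}\Delta(x^*+\varepsilon h)$ converges to $F(h)$ in $C^2$ on bounded sets. At the same time, $H_\Omega(x^*+\varepsilon h)\to A$ and the shift tends to zero.

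Start Algorithm 1 from $x^*$ plus $\varepsilon$ times the initial model point. Use the model's step sizes, and offer the candidates $x^s_{k+1}=x_k$, which are rejected. By continuity, the rescaled iterates $(x_k-x^*)/\varepsilon$ converge to the model iterates for $k\le k_0$. The Wolfe conditions and (15) are finitely many strict inequalities, so they persist for small $\varepsilon$. This proves (a).

**Step 3: the instance in (b).** Put $\kappa=e^{-1/(2\eta)}\le1/(60n^2J^3)$. By uniqueness, $T^*$ is symmetric. In the rescaled units, its product form therefore gives $T^*_{ij}=(T^*_{ii}T^*_{jj})^{1/2}e^{-M_{ij}}$. Off-diagonal entries are thus at most $\kappa/n$, so $T^*_{ii}\ge1/(2n)$. Hence

$$\frac{e^{-M_{ij}}}{2n}\le T^*_{ij}\le\frac{e^{-M_{ij}}}n .$$

Near $x^*$, the $n$ largest entries are the diagonal ones, so the pattern $\Omega$ is constant there. It satisfies $\varepsilon_\Omega\le\kappa$.

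Take $h^\alpha_i=1$ and $h^\beta_i=-1$ for $i<n$, and $h^\alpha_n=0$. Then $\|h\|_*^2\le2\kappa^2$. The dropped pairs with $2\le i\ne j<n$ give

$$\|h\|^2_{T^*,\Omega}\ge(n-2)(n-3)\kappa/n\ge\kappa/2.$$

Thus $\sigma\le4\kappa<1/9$. It remains to show that Sinkhorn candidates are rejected along the run of Step 2.

**Step 4: the candidates are rejected.** Let $V_\alpha$ be the space of vectors $u$ for which $u_{ij}$ depends only on $i$, and define $V_\beta$ likewise with $j$. A Sinkhorn half-step minimizes $f$ over $x+V$, where $V$ is one of these spaces. It is a smooth map fixing $x^*$. Differentiating its optimality condition shows that its derivative at $x^*$ is the $H(x^*)$-orthogonal projection $\Pi_V$ with kernel $V$.

For $u\in V$, we have $\|u\|_*^2\ge|u|_\infty^2/n$, so $\|u\|^2\le8n^2\|u\|_*^2$ by (5). The Cauchy–Schwarz inequality over the dropped pairs gives

$$|u^\top(A-H(x^*))v_1|\le\sqrt{\varepsilon_\Omega}\,\|u\|\,(v_1^\top Av_1)^{1/2}\le\sqrt{8n^2\kappa}\,\|u\|_* .$$

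Since $H(x^*)v_1=\frac\sigma{1-\sigma}(A-H(x^*))v_1$, it follows that

$$\|(I-\Pi_V)v_1\|_*\le\varrho,\qquad\text{where }\varrho^2=11n^2\kappa\sigma^2 .$$

Apply the $2J$ projections successively to $u_0=v_1$, obtaining $u_1,\dots,u_{2J}$. Both $\Pi_V$ and $I-\Pi_V$ are nonexpansive, so induction gives $\|u_l-v_1\|_*\le l\varrho$ and $\|u_l-u_{l-1}\|_*\le l\varrho$. By Pythagoras' theorem,

$$\|v_1\|_*^2-\|u_{2J}\|_*^2\le(2J)^3\varrho^2.$$

The model iterate is $(\zeta/\sigma)v_1\pm\zeta wv_2$, and the first projection annihilates $v_2\in V_\alpha$. The linearized candidate therefore lowers $F$ by at most

$$\frac{w^2\zeta^2}2+\frac{\zeta^2}{2\sigma^2}(2J)^3\varrho^2=\Big(\frac{w^2}2+44n^2J^3\kappa\Big)\zeta^2 .$$

This is strictly less than $E_k$ by (15), since $44/60<4/5$. By the continuity argument of Step 2, all candidates up to iteration $k_0$ are rejected for small $\varepsilon$. Since $9\sigma\le36\kappa$, this proves (b). ∎

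### A.6 Proof of Theorem 5.5

We return to the original units. Below, $\delta$ is the sorted residual at the start of the sweep.

**Step 1: the sweep is well defined and monotone.** Since $\sum_j\delta_j=0$,

$$-\sum_{j\le l}\delta_j=\frac1m\sum_{j\le l<j'}(\delta_{j'}-\delta_j)\ge\frac{l(m-l)}mq_l\ge\frac{q_l}2 .$$

Hence $C_l\le\sum_{j\le l}b_j<1$, and so $D_l<\sum_ia_i(1-p_i)$. The left side of (2) increases continuously from zero to this last sum. Thus (2) has a solution whenever $D_l>0$.

In that case, stage $l$ moves the mass

$$\phi_l=\sum_ia_i(1-p_i)\frac{p_iu}{1+p_iu}\in[D_l/2,\,D_l]\tag{16}$$

into the first $l$ columns. Here we used $\frac12\min\{1,v\}\le v/(1+v)\le\min\{1,v\}$ for $v\ge0$. If $D_l\le0$, set $\phi_l=0$.

While $\beta_1,\dots,\beta_l$ are being raised, the derivative of $f(\alpha(\beta),\beta)$ equals the current prefix mass minus $\sum_{j\le l}b_j$. By (16), that mass stays at most $C_l$, so the objective does not increase.

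**Step 2: accounting for the moved mass.** At stage $l$, each column $j\le l$ gains a mass $I_j^l\ge0$, and each column $j>l$ loses a mass $O_j^l\ge0$. The gains sum to $\phi_l$, and so do the losses. Let

$$X_l=\sum_{l'<l}\ \sum_{j>l}O_j^{l'}$$

be the mass that has entered the first $l$ columns before stage $l$. Then $D_l=q_l/2-X_l$, and in particular $\phi_l\le q_l/2$.

Put $I_j=\sum_{l\ge j}I_j^l$ and $O_j=\sum_{l<j}O_j^l$. The final residual is $\delta_j^+=\delta_j+I_j-O_j$. Since $I_jO_j\ge0$,

$$(\delta_j^+)^2-\delta_j^2\le(2\delta_jI_j+I_j^2)+(-2\delta_jO_j+O_j^2).$$

For the first bracket, use $I_j^{l'}\le q_{l'}$ and $\delta_j+\sum_{j\le l'<l}q_{l'}=\delta_l$:

$$2\delta_jI_j+I_j^2=\sum_{l\ge j}I_j^l\Big(2\delta_j+2\sum_{j\le l'<l}I_j^{l'}+I_j^l\Big)\le\sum_{l\ge j}I_j^l(2\delta_l+\phi_l).$$

For the second, use $O_j^{l'}\le\phi_{l'}$ and $\delta_j=\delta_{l+1}+\sum_{l<l'<j}q_{l'}$:

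$$\begin{aligned}-2\delta_jO_j+O_j^2&=\sum_{l<j}O_j^l\Big(-2\delta_j+2\sum_{l<l'<j}O_j^{l'}+O_j^l\Big)\\&\le\sum_{l<j}O_j^l\Big(-2\delta_{l+1}+\phi_l-2\sum_{l<l'<j}(q_{l'}-\phi_{l'})\Big).\end{aligned}$$

Summing over $j$ and exchanging the order of summation gives

$$\|\delta^+\|^2\le\|\delta\|^2-2\sum_{l=1}^{m-1}(q_l-\phi_l)(\phi_l+X_l).\tag{17}$$

**Step 3: contraction.** If $D_l\le0$, then $\phi_l=0$ and $X_l\ge q_l/2$. The $l$-th product in (17) is then at least $q_l^2/2$.

If $D_l>0$, then (16) places $Y=\phi_l+X_l$ in $[q_l/4,q_l/2]$. The product is then at least $(q_l-Y)Y\ge3q_l^2/16$. In both cases it is at least $3q_l^2/16$, so

$$\|\delta^+\|^2\le\|\delta\|^2-\frac38\sum_lq_l^2 .$$

The smallest nonzero Laplacian eigenvalue of the path on $m$ vertices is $4\sin^2(\pi/(2m))$, which is at least $8/m^2$ for $m\ge2$. As $\delta$ sums to zero, $\sum_lq_l^2\ge8\|\delta\|^2/m^2$. This proves (3).

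**Step 4: the full run.** Every residual is a difference of probability vectors, so $\|\delta(\hat\beta_0)\|^2\le2$. By (3) and the selection rule of Section 4.3,

$$\|\delta(\hat\beta_i)\|_1\le\sqrt{2m}\,(1-3/m^2)^{i/2}.$$

The plan $P'=T(x^s_{iS})$ is obtained by normalizing the columns of $P(\hat\beta_i)$. This changes the plan by exactly $\|\delta(\hat\beta_i)\|_1$ in the entrywise $\ell_1$ norm. Thus $P'$ has column sums $b$, and $\|P'\mathbf 1-a\|_1\le\|\delta(\hat\beta_i)\|_1$. This is the marginal error bound.

For any $\beta$, the entries of $\alpha(\beta)-\eta\log a$ are $-\eta\log\sum_je^{(\beta_j-M_{i'j})/\eta}$, for $i'=1,\dots,n$. They lie in an interval of length $\omega$. Since $\alpha^*=\alpha(\beta^*)$, the entries of $\alpha(\hat\beta_i)-\alpha^*$ lie in an interval of length $2\omega$. The vector $P'\mathbf 1-a$ sums to zero, so convexity gives

$$f(x^s_{iS})-f^*\le(P'\mathbf 1-a)^\top\big(\alpha(\hat\beta_i)-\alpha^*\big)\le\omega\,\|P'\mathbf 1-a\|_1 .$$

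Finally, $f(x_k)\le f(x^s_{iS})$ for $i=\lfloor k/S\rfloor\ge1$, which proves (4). ∎
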